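# When Does Variance Reduction Make Prediction Safe? Zonoids and a Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box predictions can be combined with a small labeled sample to estimate every risk difference at least as precisely as the labels alone allow. We determine the models for which minimizing the improved estimate never increases the expected excess risk, at the $n^{-1/2}$ scale. For losses of finite rank, the answer is a property of a convex body attached to the model: it must be centrally symmetric, and its Gaussian width must be submodular in the covariance. In dimension at most four, and for finite models in every dimension, these bodies are exactly the zonoids. In each dimension from five on there are others, and we find the sharp threshold in an explicit family. We also characterize the finite models for which the harm is bounded by a constant factor. As consequences, histogram classes are the only safe classes of binary classifiers on a finite domain, and an $\ell_q$ ball in three or more dimensions is safe exactly when $q\ge2$.

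## 1 Introduction

When labels are costly, predicted labels can serve as control variates. Shan et al. (2025) develop this idea for several black boxes at once. Their procedure, SADA, is *safe* for inference: its matrix weights give an asymptotic covariance no larger, in the Loewner order, than that of the labeled-only estimator.

For prediction, they minimize a variance-reduced estimate of the risk, reasoning that less variance should give less excess risk. Their Theorem 4.1 bounds the excess risk by $O(n^{-1/2})$, the worst-case labeled-only rate. It does not compare the two procedures at the same distribution.

We ask when that comparison holds. Suppose that every risk difference is estimated with no more variance than before. **For which models is the minimizer then guaranteed to be no worse?**

We give three sets of results.

1. We characterize the safe models exactly, and show that safety is determined by five-dimensional linear images but not by four-dimensional ones (Theorems 1 and 2).
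2. We divide finite models into those that are safe, those that can be harmed by a bounded factor, and those that can be harmed without bound (Theorem 3).
3. We transfer the characterization to SADA (Theorem 4). Every unsafe geometry is harmed by a single black box that either reports the true label or abstains.

### 1.1 Related work

**Prediction-powered inference.** The framework is due to Angelopoulos, Bates et al. (2023). Angelopoulos, Duchi and Zrnic (2023) tune its weight, and Shan et al. (2025) and Cowen-Breen et al. (2026) treat several predictions. Mani et al. (2026) show that estimating the weight can hurt in finite samples. The harm studied here is of first order and persists with known optimal weights.

**Decisions from noisy estimates.** At a smooth, nondegenerate interior minimum, excess risk is asymptotically quadratic in the estimation error. A covariance ordering then gives a risk ordering (Elmachtoub et al., 2023). For selection among finitely many alternatives, Peng et al. (2015) observed that extra samples can lower the probability of correct selection, and Evans et al. (2019) study the advantage of noisier competitors. These are the closest precedents for our negative results. Loog et al. (2019) give examples of nonmonotonicity in the sample size. Thus it is known that precision can hurt. We know of no earlier characterization of the models in which it cannot.

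**Convex geometry.** We use the theory of zonoids (Bolker, 1969; Schneider, 2014) and Gaussian smoothing of support functions (see Abernethy et al., 2014). Our criterion resembles Hlawka's inequality, which characterizes zonotopes among polytopes (Witsenhausen, 1978). Zonoids themselves are not determined by their lower-dimensional projections (Weil, 1982). The threshold at dimension four recalls the Busemann–Petty problem (Gardner et al., 1999), although we do not use its solution.

### 1.2 Paper organization

Section 2 defines safety and Section 3 characterizes it. Section 4 draws the consequences for SADA, Section 5 treats examples, and Section 6 discusses scope. The proofs are in the Supplement.

### 1.3 Notations

We write $\preceq$ for the Loewner order, and $\phi,\Phi$ for the standard normal density and distribution function. A *body* is a nonempty compact convex set. It is *symmetric* if it has a center of symmetry. Its support function is $h_C(x)=\max_{a\in C}a\cdot x$. A *zonotope* is a finite Minkowski sum of segments, and a *zonoid* is a Hausdorff limit of zonotopes. We drop the subscript $C$ when the body is clear.

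## 2 Setup

There are $N$ independent copies of $(X,Y,\hat Y_1,\dots,\hat Y_K)$, and $Y$ is observed in the first $n$. We consider losses of finite rank,
$$
\ell(f_\theta(x),y)=\ell_0(x,y)-a(\theta)\cdot\psi(x,y),
$$
where $\{a(\theta):\theta\in\Theta\}\subset\mathbb R^p$ is compact. This covers every finite collection of models. It also covers the linear loss
$$
\ell(f_\theta(x),y)=1-y\,\theta\cdot x,\tag{1}
$$
a one-dimensional version of which gives the minimax lower bound of Shan et al.

Let $C$ be the convex hull of the vectors $a(\theta)$, and let $\mu=\mathbb E\psi(X,Y)$. The risk $\mathcal R$ satisfies
$$
\mathcal R(\theta)-\min\mathcal R=h_C(\mu)-a(\theta)\cdot\mu .
$$

Let $S$ stack the vectors $\psi(X,\hat Y_k)$. The SADA family for $\mu$ is
$$
\hat\mu(\mathcal W)=\frac1n\sum_{i\le n}\psi_i+\mathcal W^\top\Big(\frac1{N-n}\sum_{i>n}S_i-\frac1n\sum_{i\le n}S_i\Big).\tag{2}
$$
The optimal weight is $\mathcal W^{\rm opt}=(1-n/N)\operatorname{var}(S)^{-1}\operatorname{cov}(S,\psi)$. Its estimate $\hat{\mathcal W}$ uses sample covariances, with a generalized inverse if needed. Let $\hat\theta^{\rm nv}$ and $\hat\theta^{\rm sada}$ maximize $a(\theta)\cdot\hat\mu(0)$ and $a(\theta)\cdot\hat\mu(\hat{\mathcal W})$, respectively.

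If $n/N\to\tau$, the two estimates of $\mu$ have asymptotic covariances
$$
\Sigma_{\rm nv}=\operatorname{var}(\psi),\qquad \Sigma_{\rm sada}=\Sigma_{\rm nv}-(1-\tau)\Sigma_g,
$$
where $\Sigma_g=\operatorname{cov}(\psi,S)\operatorname{var}(S)^{-1}\operatorname{cov}(S,\psi)$. Hence $\tau\Sigma_{\rm nv}\preceq\Sigma_{\rm sada}\preceq\Sigma_{\rm nv}$.

In the Gaussian limit one observes $\mu+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The maximizer over $C$ is almost surely unique and equals $\nabla h_C(\mu+\xi)$. Its expected excess risk is
$$
\rho_C(\mu,\Sigma)=h_C(\mu)-\mathbb E\,\mu\cdot\nabla h_C(\mu+\xi).
$$

**Definition.** A body $C$ is *safe* if $\rho_C(\mu,\Sigma_1)\le\rho_C(\mu,\Sigma_2)$ for every $\mu$ and all $0\prec\Sigma_1\preceq\Sigma_2$.

## 3 Safe models

### 3.1 Illustration with model selection

For two models, $C$ is a translate of a segment $[-u,u]$, and
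$$
\rho(\mu,\Sigma)=2|u\cdot\mu|\,\Phi\Big(-\frac{|u\cdot\mu|}{\sqrt{u^\top\Sigma u}}\Big).\tag{3}
$$
This is nondecreasing in $\Sigma$, so segments are safe.

Now take $2m$ models with $\Sigma_{\rm nv}=I$. Let the first $m$ be optimal and the rest worse by $\delta\sqrt{2\log m}$, where $0<\delta<1-\sqrt\tau$. Suppose the predictions reproduce the losses of the good models and say nothing about the others, so that $\Sigma_{\rm sada}=\operatorname{diag}(\tau I,I)$.

In units of $\sqrt{2\log m}$, the best score among the bad models tends to $1-\delta$ as $m\to\infty$. The best score among the good models tends to $1$ without predictions and to $\sqrt\tau$ with them. With probability tending to one, the labeled-only rule therefore picks a best model and SADA picks a worst one.

Some harm occurs with only three models, and for almost every form of variance reduction.

**Proposition 1.** *Let $C$ be a $p$-dimensional simplex in $\mathbb R^p$, with $p\ge2$, and let $\Sigma_1,\Sigma_2\succ0$. Then $\rho_C(\mu,\Sigma_1)\le\rho_C(\mu,\Sigma_2)$ for all $\mu$ if and only if $\Sigma_1=c\Sigma_2$ for some $c\in(0,1]$. Such a proportional pair satisfies the inequality for every body.*

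### 3.2 Theoretical guarantees

For $\Sigma\succeq0$, define the Gaussian width $w_C(\Sigma)=\mathbb Eh_C(\xi)$, where $\xi\sim\mathcal N(0,\Sigma)$. This is the quantity that a uniform deviation bound controls. By Jensen's inequality it is nondecreasing in $\Sigma$ for every body. Safety depends on its second differences. Call $w_C$ *submodular* if
$$
w_C(\Sigma+A+B)+w_C(\Sigma)\le w_C(\Sigma+A)+w_C(\Sigma+B)\quad\text{for all }\Sigma,A,B\succeq0 .
$$

**Theorem 1 (Characterization).** *For a body $C\subset\mathbb R^p$, the following are equivalent.*

*(a) $C$ is safe.*

*(b) $C$ is symmetric and $w_C$ is submodular.*

*(c) $TC$ is safe for every linear map $T:\mathbb R^p\to\mathbb R^5$.*

Condition (b) comes from expanding the risk at $\mu=0$. The main point of the theorem is that this local condition controls every $\mu$. The next result identifies the bodies that satisfy it.

**Theorem 2 (Zonoids and dimension four).**

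*(i) Every zonoid is safe.*

*(ii) A safe body of dimension at most four is a zonoid. A safe polytope of any dimension is a zonotope.*

*(iii) Let $p\ge5$ and $0\le\lambda\le1/2$. The function*
$$
h_\lambda(x)=|x|-\lambda x_1^2/|x|
$$
*is the support function of a body $C_\lambda\subset\mathbb R^p$. This body is a zonoid if and only if $\lambda\le1/p$, and it is safe if and only if*
$$
\lambda\le3\sqrt2-4=0.2426\ldots
$$
*All its linear images in $\mathbb R^4$ are safe if and only if $\lambda\le1/4$.*

Part (iii) gives safe bodies that are not zonoids in every dimension $p\ge5$. It also shows that $\mathbb R^5$ cannot be replaced by $\mathbb R^4$ in Theorem 1(c).

To measure the harm in an unsafe model, let $\Lambda(C)$ be the smallest $\Lambda\ge1$ such that
$$
\rho_C(\mu,\Sigma_1)\le\Lambda\,\rho_C(\mu,\Sigma_2)\quad\text{for all }\mu\text{ and }0\prec\Sigma_1\preceq\Sigma_2 .
$$
Set $\Lambda(C)=\infty$ if there is none. Allowing all ordered pairs corresponds to allowing $\tau$ to be arbitrarily small. For a nonempty face $F$, let $U_F=\{x:h_F(x)=h_C(x)\}$. This is the set of estimates with a maximizer in $F$.

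**Theorem 3 (Size of the harm).** *A polytope $C$ has $\Lambda(C)<\infty$ if and only if $U_F$ is convex for every nonempty face $F$. In particular, $\Lambda(C)=\infty$ if $C$ has a triangular face.*

## 4 Consequences for SADA

**Assumption 1.** The integers $p,K$ are fixed and $n/N\to\tau\in(0,1)$. There is a constant $B$ such that every distribution in the class $\mathcal P$ satisfies $|\psi|,|S|\le B$, $\operatorname{var}(\psi)\succeq I/B$ and $\operatorname{var}(S)\succeq I/B$.

Write $\mathcal E_n(P)=\sqrt n\,\mathbb E_P\{\mathcal R(\hat\theta^{\rm sada})-\mathcal R(\hat\theta^{\rm nv})\}$.

**Theorem 4 (Safety for prediction).**

*(i) If $C$ is safe and Assumption 1 holds, then $\limsup_n\sup_{P\in\mathcal P}\mathcal E_n(P)\le0$.*

*(ii) Let $C$ be unsafe, let $\Theta$ be any compact set with convex hull $C$, and use the loss (1). For every $\tau\in(0,1)$ there are distributions $P_n$ satisfying Assumption 1, with $Y\in\{-1,1\}$ and one prediction $\hat Y\in\{Y,0\}$, such that $\lim_n\mathcal E_n(P_n)>0$.*

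*Part (ii) also holds for the prediction version of SADA, which uses at each $\theta$ the population weight $\omega^{\rm opt}(\theta)$ minimizing the variance of the estimated risk.*

**Remark 1 (Pointwise weights).** Part (i) can fail for the weights $\omega^{\rm opt}(\theta)$, even with two models. Let the true losses be $(U+V,U-V)$ and the predicted losses be $(U-V,U+V)$, where $U,V$ are independent and $\operatorname{var}U>\operatorname{var}V>0$. Both models receive the same weight $\omega>0$. The variance of the estimated risk difference is multiplied by at least $(1+\omega)^2$, so (3) increases.

**Remark 2 (The best weight that is safe for every model).** Put $R=\Sigma_{\rm nv}^{-1/2}\Sigma_g\Sigma_{\rm nv}^{-1/2}$ and $r=\lambda_{\min}(R)$. Let $M=0$ if $r=0$, and otherwise let
$$
M=\Sigma_{\rm nv}^{1/2}\{I-(I-rR^{-1})^{1/2}\}\Sigma_{\rm nv}^{-1/2}.
$$
The weight $\mathcal W^{\rm opt}M^\top$ in (2) gives the limiting covariance
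$$
\Sigma_{\rm nv}-(1-\tau)(M\Sigma_g+\Sigma_gM^\top-M\Sigma_gM^\top)=\{1-(1-\tau)r\}\Sigma_{\rm nv}.
$$
By Proposition 1, this weight harms no body in the Gaussian limit. Any weight with that property gives a covariance $c\Sigma_{\rm nv}\succeq\Sigma_{\rm sada}$, which forces $c\ge1-(1-\tau)r$. If one prediction is perfect, then $R=M=I$, so adaptivity is retained.

## 5 Applications

### 5.1 Binary classification

Identify a domain of $p$ points with the basis vectors $e_1,\dots,e_p$, and a class of classifiers with $\Theta\subset\{-1,1\}^p$. Then (1) is twice the zero–one loss. Call $\Theta$ a *histogram class* if it is obtained from one classifier by flipping signs on arbitrary unions of fixed disjoint blocks.

**Corollary 1.** *If $\Theta$ is a histogram class, the conclusion of Theorem 4(i) holds. Otherwise the conclusion of Theorem 4(ii) holds with $X$ supported on $\{e_1,\dots,e_p\}$.*

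For example, the three threshold classifiers on two points can be harmed by a black box that never reports a wrong label.

### 5.2 Norm constraints

The unit $\ell_q$ ball is a zonoid for $2\le q\le\infty$ (Bolker, 1969). For $1\le q<2$, its three-dimensional version is not a zonoid (Dor, 1976). Theorems 1 and 2 therefore show that, for $p\ge3$, the $\ell_q$ ball is safe exactly when $q\ge2$.

### 5.3 Ranking

Rank $p\ge3$ items with mean utilities $\mu_i$, using position weights $c_1\ge\dots\ge c_p$. The body $C$ is the convex hull of the permutations of $c$. All three behaviors occur.

| Position weights | Worst inflation of excess risk |
|---|---|
| Equally spaced | $\Lambda=1$ |
| Strictly decreasing but not equally spaced, as in discounted cumulative gain | $1<\Lambda<\infty$ |
| Indicator of the top $k$ positions, $1\le k<p$ | $\Lambda=\infty$ |

In the first case, $h_C$ is a linear function plus a nonnegative multiple of $\sum_{i<j}|x_i-x_j|$, so $C$ is a zonotope.

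In the second, some hexagonal face has opposite sides of unequal length, so $C$ is not a zonotope. Its faces correspond to ordered partitions of the items. The set $U_F$ is defined by $x_i\ge x_j$ whenever $i$ lies in an earlier block than $j$, so it is convex.

In the third, suitably fixing all but three coordinates gives a triangular face.

## 6 Discussion

A covariance guarantee gives a prediction guarantee only for a restricted class of geometries. For the others, the variance-optimal weight can be harmful at the order of the minimax rate. This is consistent with the rate bound of Shan et al.

Our results are first-order statements for losses of finite rank. Safety of a body quantifies over all means and covariances. Theorem 4(ii) realizes a violation with the linear loss, and Corollary 1 does so with the zero–one loss. A prescribed feature map $\psi$ might exclude the violating configurations. We have not characterized safety at the finer $n^{-1}$ scale of constrained least squares.

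# SUPPLEMENT

## S1 Preliminaries

The case $p=1$ is covered by (3), so assume $p\ge2$. Integrals in $u$ are over the unit sphere. We use three facts from Schneider (2014, Section 3.5).

- **(Z1)** The zonoids centered at $0$ are the bodies with $h(x)=\int|u\cdot x|\,d\nu(u)$ for a finite even measure $\nu\ge0$. An even signed measure is determined by this transform.
- **(Z2)** Every even $C^\infty$ function on the sphere is the transform of $f(u)\,du$ for some continuous even $f$.
- **(Z3)** A polytope is a zonotope if and only if all its two-dimensional faces are symmetric.

Put $g(z)=h(\mu+z)-h(\mu)$. Euler's identity and Gaussian integration by parts give
$$
\rho(\mu,\Sigma)=\mathbb E\{\xi\cdot\nabla g(\xi)-g(\xi)\}=\mathbb E\{g(\xi)(\xi^\top\Sigma^{-1}\xi-p-1)\}.\tag{S1}
$$
Thus $\rho$ is linear in $h$, unchanged by translations of $C$, and continuous under Hausdorff convergence.

Let $H_\Sigma(x)=\mathbb Eh(x+\xi)$, so that $\rho(\mu,\Sigma)=h(\mu)-\mu\cdot\nabla H_\Sigma(\mu)$. Writing $\partial_v$ for the derivative in the fixed direction $v$, define
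$$
D(\mu,v,\Sigma)=-(\partial_\mu\partial_v^2H_\Sigma)(\mu),\qquad Q(\mu,v,\Sigma)=-(\partial_\mu^2\partial_v^2H_\Sigma)(0).
$$
Both are integrals of $h$ against Schwartz functions. The heat equation gives, at $s=t=0$,
$$
\partial_t\,\rho(\mu,\Sigma+tvv^\top)=\tfrac12D,\qquad \partial_s\partial_t\,w(\Sigma+s\mu\mu^\top+tvv^\top)=-\tfrac14Q .
$$
Every positive semidefinite matrix is a sum of rank-one ones, and $w$ is continuous at singular matrices. Hence, with all $\mu,v$ and $\Sigma\succ0$ allowed,
$$
C\text{ is safe}\iff D\ge0,\qquad w_C\text{ is submodular}\iff Q\ge0.\tag{S2}
$$

Let $h(x)=|u\cdot x|$ for any vector $u\ne0$, and put $m=u\cdot\mu$, $b=u\cdot v$ and $\sigma^2=u^\top\Sigma u$. For standard normal $Z$, the function $z\mapsto\mathbb E|z+\sigma Z|$ has second derivative $2\phi(z/\sigma)/\sigma$. Therefore
$$
D=2m^2b^2\sigma^{-3}\phi(m/\sigma),\qquad Q=2m^2b^2\sigma^{-3}\phi(0).\tag{S3}
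$$

For a smooth probability density $\eta$ on $SO(p)$, let $C^\eta$ have support function $\int h_C(O^\top x)\eta(O)\,dO$. This function is smooth on the sphere, and $C^\eta\to C$ as $\eta$ concentrates at the identity.

**Lemma S1.** *Suppose $\rho_C(\cdot,\Sigma_1)\le\rho_C(\cdot,\Sigma_2)$, where $\Sigma_1,\Sigma_2\succ0$.*

*(i) $\nabla H_{\Sigma_1}(0)=\nabla H_{\Sigma_2}(0)$.*

*(ii) If $C$ is a polytope, the same risk inequality holds for each face.*

*(iii) If $C$ is a polytope, each triangular face has the same angles in the inner products $x^\top\Sigma_1y$ and $x^\top\Sigma_2y$.*

*Proof.* As $s\downarrow0$, $\rho(s\mu,\Sigma)/s\to h(\mu)-\mu\cdot\nabla H_\Sigma(0)$. Applying the hypothesis to $\pm\mu$ gives (i).

If $z$ exposes the face $F$, then $h_C(sz+x)-sh_C(z)\to h_F(x)$ as $s\to\infty$. By (S1) and dominated convergence, $\rho_C(sz+\mu,\Sigma)\to\rho_F(\mu,\Sigma)$. This gives (ii).

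For a triangle, the barycentric coordinates of $\nabla H_\Sigma(0)$ are the selection probabilities at $\mu=0$. A vertex with angle $\alpha$ has probability $(\pi-\alpha)/(2\pi)$. So (i) and (ii) give (iii). ∎

## S2 Proof of Proposition 1

Suppose the inequality holds. Any two adjacent edges of the simplex lie in a triangular face. By Lemma S1(iii), all edges have the same ratio of $\Sigma_1$-length to $\Sigma_2$-length. Polarization gives $\Sigma_1=c\Sigma_2$. Lemma S1(ii) and (3), applied to an edge, give $c\le1$.

Conversely, for any body and any fixed $\xi$, the function $s\mapsto h(s\mu+\xi)$ is convex. For each $s>0$, its derivative is almost surely $\mu\cdot\nabla h(\mu+\xi/s)$. Comparing $s=1$ with $s=c^{-1/2}$ and taking expectations proves the inequality. ∎

## S3 Proof of Theorem 1

**Step 1: (a) implies (b).** Any two positive definite matrices have a common upper bound. By Lemma S1(i), $z=\nabla H_\Sigma(0)$ does not depend on $\Sigma$.

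Let $h$ be differentiable at $\pm x$, take $\Sigma=xx^\top+\varepsilon^2I$, and let $\varepsilon\to0$. Gradients of a convex function converge at its points of differentiability, so
$$
2z=\nabla h(x)+\nabla h(-x).
$$
Euler's identity gives $2z\cdot x=h(x)-h(-x)$. This holds for almost every $x$, and hence for all $x$. Thus $C$ is symmetric about $z$.

Translate so that $z=0$. Then $H_\Sigma$ is even and its third derivatives vanish at $0$. Therefore
$$
Q(\mu,v,\Sigma)=\lim_{s\downarrow0}s^{-2}D(s\mu,v,\Sigma)\ge0,
$$
and (S2) gives (b).

**Step 2: recovering $D$ from $Q$.** Suppose $h_C(x)=\int|u\cdot x|f(u)\,du$, where $f$ is continuous and may change sign. Fix $\mu,v$ and $\Sigma\succ0$. Let $\xi_1,\xi_2,\xi_3$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $T$ be the random $5\times p$ matrix with rows
$$
\mu+\xi_1,\quad\xi_2,\quad\xi_3,\quad\mu,\quad v .
$$
Put $\Gamma_\varepsilon=\operatorname{diag}(1,1,1,\varepsilon^2,\varepsilon^2)$. We claim that, as $\varepsilon\downarrow0$,
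$$
\mathbb E\,Q_{TC}(e_4,e_5,\Gamma_\varepsilon)=2\phi(0)\log(1/\varepsilon)\,D_C(\mu,v,\Sigma)+O(1).\tag{S4}
$$

We have $h_{TC}(y)=\int|Tu\cdot y|f(u)\,du$. With $m,b,\sigma$ as in (S3),
$$
Q_{TC}(e_4,e_5,\Gamma_\varepsilon)=2\phi(0)\int\frac{m^2b^2\,f(u)}{\{|Z_u|^2+\varepsilon^2(m^2+b^2)\}^{3/2}}\,du .
$$
Here $Z_u$ consists of the first three coordinates of $Tu$, and the integrand is zero when $mb=0$.

The vector $Z_u$ has law $\mathcal N(me_1,\sigma^2I_3)$. Since $\sigma$ is bounded below on the sphere, its density $p_u$ is bounded and Lipschitz, uniformly in $u$. For $0<\delta\le1$, it follows that
$$
\mathbb E(|Z_u|^2+\delta^2)^{-3/2}=4\pi p_u(0)\log(1/\delta)+O(1)
$$
uniformly in $u$ and $\delta$. Indeed, the region $|z|>1$ contributes at most $1$. On $|z|\le1$, replacing $p_u(z)$ by $p_u(0)$ costs at most a constant times $\int_{|z|\le1}|z|^{-2}dz<\infty$. The remaining radial integral is $4\pi\log(1/\delta)+O(1)$.

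Now take $\delta=\varepsilon\sqrt{m^2+b^2}$. The quantity $m^2b^2\log(m^2+b^2)$ is bounded, and
$$
4\pi p_u(0)=2\sigma^{-3}\phi(m/\sigma).
$$
Integrating against $f$ and using (S3) proves (S4).

**Step 3: sufficiency.** We show that a symmetric $C$ is safe if $w_{TC}$ is submodular for every $T:\mathbb R^p\to\mathbb R^5$.

Center $C$ at $0$. The hypothesis passes to $C^\eta$, because $w_{TC^\eta}=\int w_{TOC}\,\eta(O)\,dO$. By (Z2), Step 2 applies to $C^\eta$. The left side of (S4) is nonnegative, so $D_{C^\eta}\ge0$. Thus $C^\eta$ is safe, and so is its limit $C$.

**Step 4: the equivalences.** Since $w_{TC}(\Sigma)=w_C(T^\top\Sigma T)$, property (b) passes to all linear images. Step 3 therefore shows that (b) implies (a). Applying this implication to $TC$ shows that (b) implies (c).

Under (c), Step 1 shows that every $TC$ is symmetric and has submodular width. Then $h_C(x)-h_C(-x)$ is linear on every plane through $0$, and hence linear. So $C$ is symmetric, and Step 3 gives (a). ∎

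## S4 Proof of Theorem 2

**Part (i)** follows from (3), (Z1) and the linearity in (S1).

**Part (ii).** Each face of a safe polytope is safe by Lemma S1(ii), and so is symmetric by Theorem 1. By (Z3), the polytope is a zonotope.

Now let $C$ be safe and have dimension at most four. Condition (b) is preserved by affine maps, so we may assume $C=-C\subset\mathbb R^4$. It also passes to $C^\eta$. Let $f$ be the density given by (Z2) for $C^\eta$.

Fix a unit vector $e$, and take $\mu=v=e$ and $\Sigma=I-(1-\varepsilon^2)ee^\top$. By (S2) and (S3),
$$
\int_{S^3}\frac{(u\cdot e)^4}{\{1-(1-\varepsilon^2)(u\cdot e)^2\}^{3/2}}\,f(u)\,du\ge0 .
$$
As $\varepsilon\downarrow0$, the kernel stays bounded away from $\pm e$. Its total mass increases to a positive multiple of
$$
\int_0^\pi\frac{\cos^4\alpha}{\sin^3\alpha}\,\sin^2\alpha\,d\alpha=\infty .
$$
The normalized kernel therefore concentrates at $\pm e$, which gives $f(e)\ge0$. Thus $C^\eta$ is a zonoid, and so is $C$.

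**Part (iii).** *The generating density.* For $u$ uniform on the sphere, put $\kappa=\mathbb E|u_1|$. Writing a standard Gaussian vector in polar coordinates gives
$$
\mathbb E|u_1|^3=\frac{2\kappa}{p+1},\qquad \mathbb E|u_1|u_2^2=\frac{\kappa}{p+1}.
$$
By rotation invariance,
$$
\mathbb E|u\cdot x|u_1^2=\frac{\kappa}{p+1}\Big(|x|+\frac{x_1^2}{|x|}\Big).
$$
Hence, in any dimension $p\ge2$, $h_\lambda$ is a positive multiple of the transform of
$$
f(u)=1-tu_1^2,\qquad t=\frac{(p+1)\lambda}{1+\lambda}.\tag{S5}
$$
By (Z1), it is the support function of a zonoid exactly when $t\le1$, that is, when $\lambda\le1/p$.

On a subspace $V$, the function $h_\lambda$ has the same form, with parameter $\lambda|P_Ve_1|^2\le\lambda$. Here $P_V$ is the orthogonal projection, and equality holds when $e_1\in V$. Taking $\dim V=2$ proves convexity for $\lambda\le1/2$.

Every linear image in $\mathbb R^d$ is a linear image of an orthogonal projection onto a $d$-dimensional subspace, for $d\le p$. Taking $d=4$ and using parts (i) and (ii) gives the threshold $1/4$. Taking $d=5$ and using Theorem 1 reduces the safety claim to $p=5$. There, $\lambda\le3\sqrt2-4$ is equivalent to
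$$
t\le t_*:=\frac2{1+1/\sqrt2}.
$$

*Great circles.* Let $q(u)=(u\cdot\mu)^2(u\cdot v)^2$. Parametrize a great circle by an angle $\alpha$ so that $u_1^2=c(1+\cos2\alpha)/2$, with $0\le c\le1$. On this circle, $qf$ is a trigonometric polynomial of degree at most three in $2\alpha$. Its mean therefore equals its average over the four nodes $2\alpha\in\{\pm\pi/4,\pm3\pi/4\}$.

If $t\le t_*$, then $f\ge0$ at all four nodes. So $qf$ has nonnegative integral on every great circle.

If $t>t_*$, take the circle in $\operatorname{span}(e_1,e_2)$. Choose nonzero $\mu,v$ in this plane so that $q$ vanishes at $\alpha=\pm3\pi/8$. At the other two nodes, $q>0>f$. So the integral on this circle is negative.

*Unsafety for $t>t_*$.* Use these $\mu,v$ and $\Sigma=\operatorname{diag}(\varepsilon^2,\varepsilon^2,1,1,1)$. Write $u=(\omega\cos\beta,\omega'\sin\beta)$, with $\omega\in S^1$, $\omega'\in S^2$ and $0\le\beta\le\pi/2$. Then
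$$
(u^\top\Sigma u)^{-3/2}du=\frac{\cos\beta\,\sin^2\beta}{(\varepsilon^2\cos^2\beta+\sin^2\beta)^{3/2}}\,d\beta\,d\omega\,d\omega' .
$$
As $\varepsilon\downarrow0$, the mass diverges, and it does so only at $\beta=0$. The normalized measure therefore converges to the uniform measure on the chosen circle. By (S3), $Q<0$ for small $\varepsilon$, so the body is unsafe.

*Safety for $t\le t_*$.* If $G$ is continuous on $\mathbb R^d\setminus\{0\}$ and homogeneous of degree $-d$, and $L$ is invertible, then polar coordinates give
$$
\int_{S^{d-1}}G(Lu)\,du=|\det L|^{-1}\int_{S^{d-1}}G(u)\,du.\tag{S6}
$$
Extend $qf$ from $S^4$ to a function $\chi$ homogeneous of degree $-2$. For any $\Sigma\succ0$, apply (S6) with $d=5$, $L=\Sigma^{-1/2}$ and $G(u)=\chi(u)(u^\top\Sigma u)^{-3/2}$. By (S3), $Q(\mu,v,\Sigma)$ is a positive multiple of $\int_{S^4}\chi(Lu)\,du$.

The uniform measure on $S^4$ is a mixture of uniform measures on great circles $S^4\cap E$. By (S6) with $d=2$, the integral of $\chi(Lu)$ over $S^4\cap E$ is a positive multiple of the integral of $qf$ over $S^4\cap LE$. We showed that the latter is nonnegative. Thus $Q\ge0$, and Theorem 1 gives safety. ∎

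## S5 Proof of Theorem 3

**Sufficiency.** Suppose that every $U_F$ is convex, but $\rho(\mu_n,\Sigma_{1n})>n\rho(\mu_n,\Sigma_{2n})$ for some sequence with $\Sigma_{1n}\preceq\Sigma_{2n}$. Let $\delta_n(a)=h(\mu_n)-a\cdot\mu_n$ be the gap of $a$. Pass to a subsequence on which each vertex gap is always zero or always positive, and each ratio of vertex gaps with positive denominator converges in $[0,\infty]$.

Fix a vertex $b$ with positive gap. Let $V$ be the set of vertices $a$ with $\delta_n(a)/\delta_n(b)\to0$. It contains the optimal vertices. Its centroid lies in the relative interior of a face $F\supset V$, so the centroid is a strictly positive combination of all vertices of $F$. Since $\delta_n$ is affine and nonnegative on $C$, all these vertices belong to $V$. Thus $V$ is the vertex set of $F$.

The set $U_F$ is a convex finite union of polyhedral cones. It is therefore an intersection of at most $M$ half-spaces, with $M$ depending only on $C$. Each half-space contains $\mu_n$, so the probability that $\mu_n+\xi$ leaves it is nondecreasing in $\Sigma$. Writing $P_j$ for $\mathcal N(\mu_n,\Sigma_{jn})$, the union bound gives $P_1(U_F^c)\le MP_2(U_F^c)$.

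Almost surely, $b$ is selected only on $U_F^c$. On $U_F^c$, the selected vertex lies outside $V$, so its gap is at least $c\delta_n(b)$ for some $c>0$ and all large $n$. Hence
$$
\delta_n(b)P_1(b\text{ is selected})\le M\delta_n(b)P_2(U_F^c)\le(M/c)\,\rho(\mu_n,\Sigma_{2n}).
$$
Summing over $b$ gives a contradiction.

**Necessity.** Suppose $U_F$ is not convex, so that $F\ne C$. Choose $\mu$ exposing $F$, with gaps $\delta(b)$. Taking the maximum and minimum over vertices, define
$$
q(x)=\max_{b\notin F}\min_{a\in F}\frac{(b-a)\cdot x}{\delta(b)} .
$$
This function is continuous, piecewise linear and positively homogeneous. It satisfies $U_F=\{q\le0\}$ and $q(x-t\mu)=q(x)+t$. Consequently, $\rho(\mu,\Sigma)$ lies between two fixed positive multiples of $P\{q(\xi)>1\}$.

Since $q$ is not convex, there are a point $z$ and a direction $v$ along which its left slope at $z$ exceeds its right slope. Adding a multiple of $\mu$ to $v$ makes the two slopes opposite. Subtracting a large multiple of $\mu$ from $z$ preserves the slopes and makes $q(z)>0>q(-z)$. After rescaling, there are $s,t_0>0$ with
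$$
q(z+tv)=1-s|t|,\qquad q(-z+tv)<0\qquad(|t|\le t_0).
$$

For independent standard normals $g_1,g_2$ and constants $L,\gamma>0$, put
$$
\xi_1=g_1z/L,\qquad \xi_2=(g_1z+\gamma g_2v)/L .
$$
Then $P\{q(\xi_1)>1\}=\Phi(-L)$. If $\gamma|g_2|\le t_0|g_1|$, the event $q(\xi_2)\ge1$ requires $g_1\ge L+s\gamma|g_2|$. Otherwise $q(\xi_2)\le A\gamma|g_2|/L$, for a constant $A>0$ independent of $\gamma$ and $L$. With $\gamma=1/(2A)$,
$$
P\{q(\xi_2)\ge1\}\le\mathbb E\,\Phi(-L-s\gamma|g_2|)+2\Phi(-2L)=o\{\Phi(-L)\}
$$
as $L\to\infty$, by dominated convergence.

The two covariances are ordered but may be singular. For each $L$, add $\varepsilon I$ to both and let $\varepsilon\downarrow0$. The portmanteau theorem, applied to the open set $\{q>1\}$ and the closed set $\{q\ge1\}$, shows that $\Lambda(C)=\infty$.

**Triangles.** Let $a,b,c$ be the vertices of a triangular face. Choose $x,y$ whose inner products with $(a-c,b-c)$ are $(1,-2)$ and $(-2,1)$, respectively. Add to both a large multiple of a vector exposing the triangle. Then $x,y\in U_{[a,b]}$, while their midpoint has the unique maximizer $c$. ∎

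## S6 Proof of Theorem 4

**Lemma S2.** *Let $m_n\in\mathbb R^p$ be any sequence. Suppose $\xi_n\to\mathcal N(0,\Sigma)$ in distribution, with $\Sigma\succ0$ and $\sup_n\mathbb E|\xi_n|^2<\infty$. Let $\hat a_n\in C$ be random, and suppose*
$$
\epsilon_n=h(m_n+\xi_n)-\hat a_n\cdot(m_n+\xi_n)
$$
*satisfies $\mathbb E\epsilon_n\to0$. Then $\mathbb E\{h(m_n)-\hat a_n\cdot m_n\}-\rho(m_n,\Sigma)\to0$.*

*Proof.* The functions $g_n(z)=h(m_n+z)-h(m_n)$ are convex, uniformly Lipschitz and zero at $0$. Every subsequence has a further one on which $g_n\to g$ locally uniformly and $(\xi_n,\hat a_n)\to(\xi,a)$ in distribution.

For every $z$,
$$
g_n(z)\ge g_n(\xi_n)+\hat a_n\cdot(z-\xi_n)-\epsilon_n .
$$
Passing to the limit for rational $z$ shows that $a$ is almost surely a subgradient of $g$ at $\xi$. Since $\xi$ has a density, $a=\nabla g(\xi)$ almost surely. Also,
$$
h(m_n)-\hat a_n\cdot m_n=\hat a_n\cdot\xi_n-g_n(\xi_n)+\epsilon_n .
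$$
By uniform integrability, the expectation tends to $\mathbb E\{\xi\cdot\nabla g(\xi)-g(\xi)\}$. The same argument with exactly Gaussian noise gives this limit for $\rho(m_n,\Sigma)$. ∎

**Part (i).** Take any sequence $P_n\in\mathcal P$. From any subsequence, pass to one on which the joint covariance of $(\psi,S)$ converges. Let $\Sigma_{\rm nv}$ and $\Sigma_{\rm sada}$ denote the limits, both of which are positive definite.

By Hoeffding's inequality, the sample covariance of $S$ is at least $I/(2B)$ outside an event of exponentially small probability. Excess risks are at most $B\operatorname{diam}C$, so setting $\hat{\mathcal W}=0$ on that event changes $\mathcal E_n$ by $o(1)$. The modified weight is bounded and consistent.

The Lindeberg central limit theorem and Slutsky's theorem show that the two scaled errors $\sqrt n\{\hat\mu-\mu(P_n)\}$ converge to $\mathcal N(0,\Sigma_{\rm nv})$ and $\mathcal N(0,\Sigma_{\rm sada})$. Their second moments are bounded. Lemma S2, with $m_n=\sqrt n\,\mu(P_n)$, gives
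$$
\mathcal E_n(P_n)=\rho(m_n,\Sigma_{\rm sada})-\rho(m_n,\Sigma_{\rm nv})+o(1).\tag{S7}
$$
If $C$ is safe, the difference on the right is nonpositive. This proves (i).

**Part (ii).** Choose $m$ and $\Sigma_1\preceq\Sigma_2$ with $\rho(m,\Sigma_1)>\rho(m,\Sigma_2)$. By continuity, we may add a small multiple of $I$ to $\Sigma_2$. Divide the segment between the matrices into many equal steps. On some step $\rho$ decreases, so we may assume
$$
\tau\Sigma_2\prec\Sigma_1\prec\Sigma_2 .
$$
Then $G=(\Sigma_2-\Sigma_1)/(1-\tau)$ satisfies $0\prec G\prec\Sigma_2$.

Let $J\in\{0,1\}$ be a fair coin. Given $J=1$, draw $X$ uniformly from the columns of $(2pG)^{1/2}$. Given $J=0$, draw it uniformly from the columns of $\{2p(\Sigma_2-G)\}^{1/2}$. Thus
$$
\mathbb E(XX^\top)=\Sigma_2,\qquad\mathbb E(JXX^\top)=G.\tag{S8}
$$
For large $n$, let $Y\in\{-1,1\}$ satisfy $\mathbb E(Y\mid X,J)=X^\top\Sigma_2^{-1}m/\sqrt n$, and put $\hat Y=JY$.

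Now $\psi=YX$, $S=JYX$ and $\mu=m/\sqrt n$. Moreover, $\operatorname{var}(\psi)\to\Sigma_2$, while $\operatorname{var}(S)$ and $\operatorname{cov}(S,\psi)$ both tend to $G$. So Assumption 1 holds and $\Sigma_{\rm sada}=\Sigma_1$. By (S7),
$$
\mathcal E_n(P_n)\to\rho(m,\Sigma_1)-\rho(m,\Sigma_2)>0 .
$$

Finally, the pointwise weight is
$$
\omega^{\rm opt}(\theta)=\Big(1-\frac nN\Big)\frac{\theta^\top\operatorname{cov}(S,\psi)\theta}{\theta^\top\operatorname{var}(S)\theta}=1-\tau+o(1),
$$
uniformly in $\theta\ne0$. At $\theta=0$ the correction vanishes for any weight. The pointwise objective therefore differs from the objective with $\mathcal W=(1-\tau)I$ by a term whose supremum over $\Theta$ has expectation $o(n^{-1/2})$. Lemma S2 applies to its minimizer and gives the same limit. ∎

## S7 Proof of Corollary 1

The convex hull of a histogram class is a zonotope, so Theorem 4(i) applies.

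For a general $\Theta$, consider a two-dimensional face of $C$. Some pair of coordinates is injective on its affine hull. The face therefore has three vertices, or it has four and is a parallelogram.

If there is no triangular face, (Z3) gives $C=z_0+\sum_i[-z_i,z_i]$ with nonzero, pairwise nonparallel $z_i$. Each $2z_i$ is an edge vector, so $z_i\in\{-1,0,1\}^p$. Every coordinate width is at most $2$, so the $z_i$ have disjoint supports. Since $\Theta$ is the vertex set of $C$, it is a histogram class.

Thus any other class has a triangular face. Choose a coordinate $j$ on which exactly two of its vertices agree. Replacing $I$ by $I+e_je_j^\top$ lengthens two sides and leaves the third unchanged. By Lemma S1(iii), this diagonal pair violates safety at some $m$.

The reductions in the proof of Theorem 4(ii) keep the matrices diagonal. Since $\rho(cm,c^2\Sigma)=c\rho(m,\Sigma)$ for $c>0$, we may also assume $\operatorname{tr}\Sigma_2=1$. Then (S8) holds with
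$$
P(X=e_j,J=1)=G_{jj},\qquad P(X=e_j,J=0)=(\Sigma_2-G)_{jj},\qquad j=1,\dots,p,
$$
and the rest of that proof is unchanged. ∎
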